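# The Informativeness of Center-Based Clustering: The Sharp Separation over All Losses, with and without PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tan gave sufficient conditions under which every optimal $k$-means clustering of a sample from a spherical Gaussian mixture is close to the correct clustering. They asked which conditions are necessary, and what other objective functions would give. We answer both questions for imbalanced mixtures by optimizing over all unbounded nondecreasing losses of the distance to the nearest center. Let the dimension be $F$, let the variances be at most $1$, and let the weights differ by a factor of at most $\kappa$. For a fixed number $K\ge3$ of components and large samples, the least squared separation at which some loss always succeeds is
$$(4+o(1))\,q\,\big(1-e^{-\kappa/(\pi F)}\big)\qquad(\kappa\to\infty),$$
uniformly in $F$, where $q$ is the upper $1/\kappa$ quantile of $\chi^2_F$. Below this value, every loss misclassifies almost half of the samples of some mixture. Above it, one explicit loss succeeds on every mixture. When $F\gg\kappa$ the threshold is $4\kappa/\pi$ and $k$-means attains it. In that regime, neither a better loss nor PCA helps on its own, but the two together lower the threshold to $8\log\kappa$.

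## I. Introduction

Let $x_1,\dots,x_N\in\mathbb R^F$ be independent samples from a spherical Gaussian mixture model (GMM) $\sum_{k=1}^K w_k\,\mathcal N(u_k,\sigma_k^2I)$. The *correct target clustering* $\mathscr C=\{\mathscr C_1,\dots,\mathscr C_K\}$ groups the samples by the component that generated them. A center-based method chooses $c_1,\dots,c_K$ to minimize
$$\sum_{n=1}^N\ell\Big(\min_j\|x_n-c_j\|^2\Big) \tag{1}$$
and assigns each sample to a nearest center. We call the result an *$\ell$-optimal clustering*. The choice $\ell(s)=s$ gives $k$-means, and $\ell(s)=\sqrt s$ gives Euclidean $k$-medians.

Liu and Tan [1] bounded the distance between $\mathscr C$ and any optimal $k$-means clustering, before and after principal component analysis (PCA). Their conditions are demanding when the weights are unequal. If two components are $\kappa$ times lighter than the heaviest one, their squared distance must be at least of order $\kappa^2$ times the average variance. Yet the nearest-mean rule is accurate at a separation that does not depend on $\kappa$.

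This gap could come from the analysis, from the squared loss, or from the form of (1). We determine how much comes from each. This addresses three questions that close [1], on pairwise conditions, on other objectives, and on necessary conditions.

### A. Main Contributions

1. We prove a lower bound for all losses at once. The loss may be non-convex, and it may depend on $K$, $F$, $\kappa$ and the bound on the variances. A version of the bound also covers losses built from arbitrary norms.
2. We construct a loss that attains the bound, including its constant, in every dimension. It is logarithmic up to a fixed radius and steep beyond it.
3. We find the exact effect of PCA. For $F\gg\kappa$, the sharp thresholds for the squared separation are as follows.

| | Original data | After PCA |
|---|---|---|
| $k$-means | $4\kappa/\pi$ | $4\kappa/\pi$ |
| Best possible loss | $4\kappa/\pi$ | $8\log\kappa$ |

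All results concern the limit $N\to\infty$ for a fixed mixture. We do not bound the sample size.

### B. Notations

The misclassification error (ME) distance between two clusterings is
$$d_{\rm ME}(\mathscr C,\mathscr C')=1-\frac1N\max_\tau\sum_k|\mathscr C_k\cap\mathscr C'_{\tau(k)}|,$$
where $\tau$ ranges over permutations. The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_F$ is an orthonormal basis, and $g=(g_1,\dots,g_F)$ is a standard Gaussian vector. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We write $f$, $H$ and $\bar H=1-H$ for the density, distribution function and tail of $\chi^2_F$. Unsubscripted letters $c$ and $C$ in inequalities denote positive constants, which are absolute unless stated otherwise.

### C. Paper Outline

Section II reviews earlier work. Section III states and proves the main theorems. Section IV treats non-Euclidean losses, and Section V treats equal variances and bounded losses. Section VI lists open questions. Three lemmas are proved in the appendices.

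## II. Related Work

### A. Guarantees for Optimal Clusterings

Let $\bar\sigma^2=\sum_kw_k\sigma_k^2$, and let $\lambda_{\min}$ be the $(K-1)$-st eigenvalue of the weighted covariance matrix of the means. Theorem 1 of [1] requires, in particular, that $(K-1)\bar\sigma^2/\lambda_{\min}<w_{\min}$. After PCA, the denominator becomes $\lambda_{\min}+\bar\sigma^2$.

Suppose two components of weight $w_{\min}\le1/\kappa$ lie at distance $\Delta$. Merging them changes that matrix by a rank-one matrix of norm $w_{\min}\Delta^2/2$ and leaves rank at most $K-2$. Hence $\lambda_{\min}\le w_{\min}\Delta^2/2$, and both conditions need $\Delta^2\ge c\kappa^2\bar\sigma^2$.

For balanced mixtures with a common variance, Even, Giraud and Verzelen [3] proved that exact $k$-means attains the information-theoretic separation up to constants, which depend on the weight ratio. The spectral algorithm of Vempala and Wang [4] does not minimize (1), and its separation depends only logarithmically on the weights.

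### B. Imbalance and the Choice of Loss

The tendency of $k$-means to split large clusters and merge small ones is well known [5]. Qian, Zhang and Chen [6] showed that such splits and merges also describe its local minima.

The closest work is that of Li and Cao [2]. They give deterministic recovery guarantees for general nondecreasing losses when the clusters lie in disjoint balls. In a two-ball model they also prove tight lower bounds for two particular objectives: the ratio of separation to radius must be of order $\sqrt\kappa$ for $k$-means and of order $\kappa$ for $k$-medoids. We use the same comparison between a split and a merge, and our function $\Psi$ in Section III-D plays the role of their uniform loss increment. To our knowledge, a lower bound for all losses and the identification of an optimal loss are new. Our results also cover overlapping components, at separations far below their radii.

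Exponentially tilted losses, which we use in Section V-A, were studied in [7] and adapted to clustering in [8].

### C. Quantization and Consistency

The optimal two-level quantizer of a standard normal variable under squared error has levels $\pm\sqrt{2/\pi}$ [9]. For convex losses, the symmetry of the optimal scalar quantizer follows from uniqueness results such as [10]. Lemma 2 proves the symmetry we need without convexity. Lemma 1 is a variant of Pollard's consistency theorem [11], proved by Wald's method [12].

## III. Results for Spherical GMMs

### A. Description of the Theorems

We choose the unit of length so that all variances are at most $1$.

**Definition 1 (Loss).** A *loss* is a continuous, nondecreasing, unbounded function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(s)=O(e^{\beta s})$ for some $\beta<1/2$.

The growth condition keeps the expected loss finite.

**Definition 2 (Mixture class).** $\mathcal M(F,\kappa,\Delta)$ is the class of $K$-component spherical GMMs in $\mathbb R^F$ with affinely independent means and
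$$0<\sigma_k\le1,\qquad w_{\max}\le\kappa\,w_{\min},\qquad \|u_i-u_j\|\ge\Delta\quad(i\ne j).$$

When $F\ge K$, a translation makes the means linearly independent, as assumed in [1], and changes no clustering.

**Definition 3.** A loss *$\epsilon$-fails* on a mixture if, almost surely, for all large $N$, every $\ell$-optimal clustering is at ME distance at least $1/2-\epsilon$ from $\mathscr C$. It *$\epsilon$-succeeds* if, almost surely, for all large $N$, every $\ell$-optimal clustering can be labelled so that at most a fraction $\epsilon$ of each $\mathscr C_k$ is misclassified.

Success implies that the ME distance is at most $\epsilon$. Define $q$ by $\bar H(q)=1/\kappa$, and set
$$\Delta_*^2(F,\kappa)=4q\,\big(1-e^{-\kappa/(\pi F)}\big). \tag{2}$$

In all theorems, $K\ge3$, $\epsilon\in(0,1/2)$, $F\ge K-1$ and $\kappa\ge\kappa_0(K,\epsilon)$. **The constant $\kappa_0$ depends neither on $F$ nor on the loss.**

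**Theorem 1 (Every loss fails below the threshold).** *Let $\Delta^2=(1-\epsilon)\Delta_*^2$. Every loss $\epsilon$-fails on some mixture in $\mathcal M(F,\kappa,\Delta)$. The variances of this mixture can be taken in $[(1-\epsilon)e^{-\kappa/(\pi F)},1]$.*

**Theorem 2 (One loss succeeds above it).** *Let $\Delta^2=(1+\epsilon)\Delta_*^2$ and $\delta=\epsilon/10$. The loss*
$$\ell(s)=F\log\Big(1+\frac{s}{\delta F}\Big)+\kappa\,\big(s-(1+\delta)q\big)_+ \tag{3}$$
*$\epsilon$-succeeds on every mixture in $\mathcal M(F,\kappa,\Delta)$.*

As in [1], the *post-PCA data* are the projections of the samples onto the top $K-1$ eigenvectors of their centered empirical covariance matrix.

**Theorem 3 ($k$-means).** *On both the original and the post-PCA data, the loss $\ell(s)=s$ $\epsilon$-fails on some mixture in $\mathcal M(F,\kappa,\Delta)$ if $\Delta^2=(1-\epsilon)4\kappa/\pi$. It $\epsilon$-succeeds on every mixture in the class if $\Delta^2=(1+\epsilon)4\kappa/\pi$.*

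**Theorem 4 (The best loss after PCA).** *On the post-PCA data, every loss $\epsilon$-fails on some mixture in $\mathcal M(F,\kappa,\Delta)$ if $\Delta^2=(1-\epsilon)8\log\kappa$. Some loss $\epsilon$-succeeds on every mixture in the class if $\Delta^2=(1+\epsilon)8\log\kappa$.*

**Remark 1.** By (8) below, the threshold behaves as follows.

| Regime | $\Delta_*^2$ to first order |
|---|---|
| $\kappa\ll F$ | $4\kappa/\pi$ |
| $\kappa\sim a\pi F$ | $4F(1-e^{-a})$ |
| $\log\kappa\ll F\ll\kappa$ | $4F$ |
| $F\ll\log\kappa$ | $8\log\kappa$ |

Thus $k$-means is asymptotically optimal among all losses exactly when $\kappa/F\to0$. In that regime, the order $\kappa^2$ in [1] can be improved to $\kappa$, and no loss improves it further on the original data. The mixtures that show this have variances within a factor $1+O(\epsilon)$ of each other, and the nearest-mean rule errs on them with probability $e^{-\Omega(\kappa)}$.

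**Remark 2.** The following heuristic explains (2). In high dimension, a component of variance $v$ lies at squared distance about $s=vF$ from its mean. A second center lowers this by $2v/\pi$ on average. On a component of relative weight $\kappa$, the saving is about $\frac{2\kappa}{\pi F}s\ell'(s)$.

Normalize so that $\max_{s\le F}s\ell'(s)=1$. Then $\ell$ grows no faster than $\log s$ on $(0,F]$. Merging two light components at distance $2h$, of variance $1-h^2/F$, therefore costs at most $-2\log(1-h^2/F)$. The saving and the cost agree at $h^2=F(1-e^{-\kappa/(\pi F)})$. The proof must make this argument uniform over losses, which may be irregular and may be dominated by the Gaussian tails.

### B. Useful Definitions and Lemmas

For $X$ drawn from the mixture and $\mathbf c=(c_1,\dots,c_K)$, define the population distortion
$$\mathcal D(\mathbf c)=\mathbb E\,\ell\Big(\min_j\|X-c_j\|^2\Big).$$
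Let $p_{kj}(\mathbf c)$ be the probability that $X$ comes from component $k$ and has nearest center $c_j$.

**Lemma 1.** *Fix a loss and a mixture in $\mathcal M(F,\kappa,\Delta)$. Minimizers of $\mathcal D$ exist, and each has $K$ distinct centers. Almost surely, for every sequence of $\ell$-optimal clusterings $\mathscr C'$, each limit point of the matrices $(|\mathscr C_k\cap\mathscr C'_j|/N)_{k,j}$ equals $(p_{kj}(\mathbf c))_{k,j}$ for some minimizer $\mathbf c$. The same holds for the post-PCA data, with $X$ replaced by its projection onto the span of the differences of the means.*

**Lemma 2.** *Let $\ell$ be a loss and $0<v\le1$. If $(c_1,c_2)$ minimizes $\mathbb E\,\ell(\min_j\|\sqrt v\,g-c_j\|^2)$, then $c_1\ne c_2$ and $\|c_1\|=\|c_2\|$. In particular, each Voronoi cell has probability $1/2$.*

These lemmas are proved in Appendices A and B.

We next record some facts about $\chi^2_F$ for $F\ge2$. Stirling's formula and the central limit theorem give
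$$f(F)\ge c/\sqrt F,\qquad \mathbb P(F\le\chi^2_F\le2F)\ge c. \tag{4}$$
The form of the density gives
$$\frac{\bar H(t)}{f(t)}=\int_0^\infty\Big(1+\frac xt\Big)^{F/2-1}e^{-x/2}dx,\qquad \frac{H(t)}{tf(t)}=\int_0^1x^{F/2-1}e^{t(1-x)/2}dx. \tag{5}$$
The first ratio is nonincreasing in $t$, and the second is increasing. Moreover,
$$\bar H(t)\le\frac{2f(t)}{1-F/t}\qquad(t>F). \tag{6}$$
Since $f/\bar H$ is nondecreasing, $-\log\bar H$ is convex. It vanishes at $0$, so
$$\bar H(\theta q)\ge\kappa^{-\theta}\quad(0\le\theta\le1),\qquad \bar H(\theta q)\le\kappa^{-\theta}\quad(\theta\ge1). \tag{7}$$
Finally, for large $\kappa$,
$$\max\{F,\,2\log\kappa\}\le q\le F+2\sqrt{F\log\kappa}+2\log\kappa. \tag{8}$$
The lower bound follows from (4) and comparison with $\chi^2_2$. The upper bound follows from the inequality $\bar H(F+2\sqrt{Fx}+2x)\le e^{-x}$ of Laurent and Massart [13].

Put $\eta=\sqrt{2/\pi}$. For $0<v\le1$ and $h\ge0$, define
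$$\begin{aligned}
Q(v)&=\mathbb E\,\ell(v\|g\|^2),\\
M(v,h)&=\mathbb E\,\ell(\|\sqrt v\,g+he_1\|^2)-Q(v),\\
\gamma(v)&=Q(v)-\mathbb E\,\ell\big(v\min_\pm\|g\pm\eta e_1\|^2\big),\\
\Gamma(v)&=Q(v)-\inf_{c_1,c_2}\mathbb E\,\ell\big(\min_j\|\sqrt v\,g-c_j\|^2\big).
\end{aligned}$$
The displacement cost $M(v,h)$ is nonnegative and nondecreasing in $h$, because $|g_1+a|$ is stochastically increasing in $|a|$. So $Q(v)$ is the optimal one-center cost. The quantity $\gamma(v)$ is the gain from one particular split, and $\Gamma(v)\ge\gamma(v)$ is the gain from the best split.

Writing expectations as integrals of tail probabilities gives
$$\gamma(v)=\int_0^\infty G(s/v)\,d\ell(s),\qquad G(t):=\bar H(t)-\mathbb P\Big(\min_\pm\|g\pm\eta e_1\|^2>t\Big). \tag{9}$$
The kernel $G$ does not depend on the loss. This is the source of the uniformity in Theorem 1.

**Lemma 3.** *For $F\ge2$ and $t>0$, the following hold.*

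*(a) $G(t)\ge c\min\{1,t/F\}f(t)$.*

*(b) $H(t)\le C\sqrt F\,G(t)$ for $t\le F$, and $\bar H(t)\le C\sqrt F\,G(t)$ for $t\ge F$.*

*(c) For fixed $\delta>0$, $\int_{e^{-\delta}F}^{e^\delta F}G(t)\,dt\to2/\pi$ as $F\to\infty$.*

The proof is in Appendix C. Part (a) implies $\gamma(v)>0$. The next lemma says that a loss which gains little from splits must grow slowly.

**Lemma 4.** *For every loss and $0<v\le1$,*
$$|Q(v)-\ell(vF)|\le C\sqrt F\,\gamma(v). \tag{10}$$
*For $0<v<v'\le\alpha_1<\alpha_2$,*
$$\big(\ell(v'F)-\ell(vF)\big)\int_{\alpha_1F}^{\alpha_2F}G(t)\frac{dt}t\ \le\ \log\Big(\frac{\alpha_2v'}{\alpha_1v}\Big)\sup_{[v/\alpha_2,\ v'/\alpha_1]}\gamma. \tag{11}$$

*Proof.* We have $Q(v)-\ell(vF)=\int(\bar H(s/v)-\mathbf 1\{s<vF\})\,d\ell(s)$. Lemma 3(b) and (9) give (10).

For $s\in[vF,v'F]$, the substitution $t=s/r$ gives
$$\int_{v/\alpha_2}^{v'/\alpha_1}G(s/r)\frac{dr}r=\int_{s\alpha_1/v'}^{s\alpha_2/v}G(t)\frac{dt}t\ \ge\ \int_{\alpha_1F}^{\alpha_2F}G(t)\frac{dt}t.$$
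Integrate against $d\ell(s)$ over $[vF,v'F]$. Since $G\ge0$, the left side is then at most $\int_{v/\alpha_2}^{v'/\alpha_1}\gamma(r)\,dr/r$. This gives (11). ∎

The last lemma is classical, and we include its short proof.

**Lemma 5.** *If an event $A$ has probability $p$, then $\|\mathbb E[g\mathbf 1_A]\|^2\le\frac2\pi p(1-p)$.*

*Proof.* In any fixed direction, the expectation is largest when $A$ is a half-space. So the norm is at most $\varphi(x)$, where $x=\Phi^{-1}(p)$. The function $\psi(p)=\frac2\pi p(1-p)-\varphi(x)^2$ is symmetric about $1/2$ and has $\psi''=2-4/\pi-2x^2$. On $[1/2,1]$ it is therefore first convex and then concave. Since $\psi(1/2)=\psi'(1/2)=\psi(1)=0$, it is nonnegative. ∎

### C. Proof of Theorem 1

We first find variances at which a merge costs less than a split gains. We then build the mixture.

**Proposition 1.** *Let $h^2=(1-\epsilon)\Delta_*^2/4$, $J=[(1-\epsilon)e^{-\kappa/(\pi F)},1]$ and $\bar\gamma=\sup_J\gamma$. If $\kappa$ is large enough in terms of $\epsilon$, then for every $F\ge2$ and every loss there is $v_0\in J$ with*
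$$2M(v_0,h)<(\kappa-2)\bar\gamma .$$

*Proof.* Note that $0<\bar\gamma\le Q(1)<\infty$. If the claim is false, there is a sequence of counterexamples $(\kappa,F,\ell)$ with $\kappa\to\infty$ and $\kappa/(\pi F)\to a\in[0,\infty]$. It suffices to find $v_0\in J$ along this sequence such that
$$\limsup\frac{2M(v_0,h)}{\kappa\bar\gamma}<1. \tag{12}$$

Suppose first that $a<\infty$. Then $F\to\infty$, and $q/F\to1$ by (8). Fix a small $\delta>0$, and put $r=e^\delta h^2/F$ and $v'=e^{-\delta}$.

If $g'$ is an independent copy of $g$, then $\sqrt v\,g+\sqrt r\,g'$ has the law of $\sqrt{v+r}\,g$. Hence, for $v+r\le1$,
$$Q(v+r)-Q(v)=\mathbb E\,M(v,\sqrt r\|g'\|)\ge\bar H(e^{-\delta}F)\,M(v,h)=(1-o(1))M(v,h). \tag{13}$$
Next apply (10), then (11) with $\alpha_1=e^{-\delta}$ and $\alpha_2=e^\delta$, and then Lemma 3(c). Whenever $v<v'$ and $ve^{-\delta}\in J$, we obtain
$$Q(v')-Q(v)\le\frac{\pi F}2\,\bar\gamma\,\Big[(e^\delta+o(1))\Big(\log\frac{v'}v+2\delta\Big)+o(1)\Big]. \tag{14}$$
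The $o(1)$ terms in (13) and (14) do not depend on the loss.

*Case 1: $0<a<\infty$.* Here $h^2/F\to b:=(1-\epsilon)(1-e^{-a})$, and $1-b>e^{-a}$. Take $v_0=v'-r$. For small $\delta$, we have $v_0e^{-\delta}\in J$ eventually. By (13) and (14), the left side of (12) is at most
$$\frac{e^\delta}a\Big[-\log(1-e^{2\delta}b)+2\delta\Big].$$
As $\delta\to0$, this tends to $-a^{-1}\log(1-b)<1$.

*Case 2: $a=0$.* Here $h^2=(1-\epsilon+o(1))\kappa/\pi$ and $r\to0$. Take $v=v'e^{-\sqrt\delta}$. For small $\delta$, we have $ve^{-\delta}\in J$.

The interval $[v,v']$ contains $\lfloor(v'-v)/r\rfloor$ non-overlapping intervals of length $r$. Since $Q$ is nondecreasing, one of them, $[v_0,v_0+r]$, satisfies
$$Q(v_0+r)-Q(v_0)\le(1+o(1))\frac r{v'-v}\big(Q(v')-Q(v)\big).$$
By (13) and (14), the left side of (12) is at most
$$(1-\epsilon)\,\frac{e^{3\delta}(\sqrt\delta+2\delta)}{1-e^{-\sqrt\delta}}.$$
As $\delta\to0$, this tends to $1-\epsilon$.

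*Case 3: $a=\infty$.* Now $F=o(\kappa)$, and $F$ may stay bounded. Put
$$s_0=(1-\epsilon/2)q,\qquad v_0=\Big(1-\sqrt{\tfrac{1-\epsilon}{1-\epsilon/2}}\Big)^2,\qquad Y=\|\sqrt{v_0}\,g+he_1\|^2.$$
Eventually $[v_0/2,1]\subset J$. Lemma 3(a) and (4) give $\int_F^{2F}G(t)\,dt/t\ge c/F$. So Lemma 4, with $v'=\alpha_1=1$ and $\alpha_2=2$, yields
$$\ell(F)-Q(v_0)\le C_\epsilon F\bar\gamma=o(\kappa)\bar\gamma. \tag{15}$$

Since $h^2\le(1-\epsilon)q$, we have $\sqrt s-h\ge\sqrt{v_0s}$ for $s\ge s_0$. For such $s$, the event $Y>s$ implies $\|g\|^2>s$. It follows that $\mathbb P(Y>s)\le\bar H(s)/\bar H(s_0)$ for all $s$. Lemma 3(b) now gives
$$\mathbb E\,\ell(Y)-\ell(F)\le\int_F^\infty\mathbb P(Y>s)\,d\ell(s)\le\frac{C\sqrt F}{\bar H(s_0)}\,\gamma(1). \tag{16}$$

If $s_0\le F$, the coefficient of $\gamma(1)$ is $O(\sqrt F)$ by (4). If $s_0>F$, then (8) gives $F\le C_\epsilon\log\kappa$, and (7) gives $\bar H(s_0)\ge\kappa^{-1+\epsilon/2}$. In both cases the coefficient is $o(\kappa)$. Adding (15) and (16) gives $M(v_0,h)=o(\kappa)\bar\gamma$, which proves (12). ∎

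**Proposition 2.** *Let $\kappa>1$, $h>0$ and $v_0,v_1\in(0,1]$ satisfy*
$$2M(v_0,h)+2\Gamma(v_0)<\kappa\,\Gamma(v_1),\qquad \frac{\kappa+2}{2(\kappa+K-1)}>\frac12-\epsilon. \tag{17}$$
*Then $\ell$ $\epsilon$-fails on a mixture in $\mathcal M(F,\kappa,2h)$ whose variances lie in $\{v_0,v_1\}$.*

*Proof.* Let $w=1/(\kappa+K-1)$ and let $L$ be large. Arrange the components in $K-1$ groups.

- Group 1 is one component with weight $\kappa w$, variance $v_1$ and mean $a_1=Le_1$.
- For $2\le i\le K-2$, group $i$ is one component with weight $w$, variance $v_1$ and mean $a_i=Le_i$.
- Group $K-1$ has two components, each with weight $w$ and variance $v_0$. Their means are $\pm he_{K-1}$, and we put $a_{K-1}=0$.

For large $L$, this mixture lies in $\mathcal M(F,\kappa,2h)$.

*Step 1: the allocation of centers.* Let $V_i(n)$ be the infimum of the weighted distortion of group $i$ alone with $n$ centers. Put $\Gamma_i=V_i(1)-V_i(2)$. These numbers do not depend on $L$.

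We have $\Gamma_1=\kappa w\Gamma(v_1)$, and $\Gamma_i=w\Gamma(v_1)$ for $2\le i\le K-2$. For the last group, a center at the origin gives $V_{K-1}(1)\le2w(Q(v_0)+M(v_0,h))$. Bounding each of its components separately gives $V_{K-1}(2)\ge2w(Q(v_0)-\Gamma(v_0))$. Hence (17) implies $\Gamma_1>\Gamma_i$ for all $i>1$. Giving two centers to group 1 and one to each other group shows that
$$\min\mathcal D\le V:=\sum_iV_i(1)-\Gamma_1. \tag{18}$$

Take any sequence $L\to\infty$ and any corresponding minimizers. Pass to a subsequence along which every $c_j-a_i$ converges in $\mathbb R^F\cup\{\infty\}$. Say that center $j$ is *attached* to group $i$ if this limit is finite. Each center is attached to at most one group.

By Fatou's lemma, the distortions of the groups, computed with the limits of their attached centers, sum to at most $V$. Since $\ell$ is unbounded, every group has an attached center. Only one center remains. Since $\Gamma_1>\Gamma_i\ge0$ for $i>1$, it must be attached to group 1, and the two limiting centers of group 1 must be optimal for that group.

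*Step 2: the error.* By Lemma 2, in the limit the first component is divided equally between two cells. Every other group lies in one cell of its own. Therefore
$$1-\max_\tau\sum_kp_{k\tau(k)}(\mathbf c)\ \longrightarrow\ 1-\Big(\frac\kappa2+K-2\Big)w=\frac{\kappa+2}{2(\kappa+K-1)}.$$
The sequence was arbitrary. So for all large $L$, the left side exceeds $1/2-\epsilon$ for every minimizer. Fix such an $L$ and apply Lemma 1. ∎

*Proof of Theorem 1.* Take $h$, $J$ and $v_0$ from Proposition 1. Since $\Gamma\ge\gamma$,
$$2M(v_0,h)+2\Gamma(v_0)<\kappa\sup_J\Gamma.$$
Hence (17) holds for some $v_1\in J$ when $\kappa$ is large, and Proposition 2 applies. ∎

### D. Proof of Theorem 2

In this subsection, constants may depend on $K$ and $\epsilon$. Terms $o(1)$ tend to zero as $\kappa\to\infty$, uniformly in $F$, the mixture and the centers.

Put $R=(1+\delta)q$ and $\rho=(\log\kappa)^{1/4}$. By (8), $\Delta^2\ge2\min\{q,\kappa/\pi\}$, so $\rho=o(\Delta)$.

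*Step 1: increments of the loss.* Define
$$\Psi(x)=-F\log\Big(1-\frac{\min\{x,R\}}{R+\delta F}\Big)+\kappa(x-R)_+ .$$
For $\kappa\ge1/\delta$, this function is increasing and convex, with $\Psi(0)=0$. The derivative $\ell'$ decreases from $1/\delta$ on $(0,R)$ and exceeds $\kappa$ beyond $R$. Also, $\Psi'(x)=\ell'(R-x)$ for $0<x<R$. The integral of $\ell'$ over any set of measure $x$ is therefore at least $\Psi(x)$. In particular,
$$\ell(s+x)-\ell(s)\ge\Psi(x)\qquad(s,x\ge0). \tag{19}$$

*Step 2: the cost of a distant center.* Fix a minimizer $\mathbf c$ of $\mathcal D$. For component $k$, write $\xi=\sigma_kg$, $z_j=c_j-u_k$, $d_k=\min_j\|z_j\|$, and
$$\mathcal E_k=\mathbb E\,\ell\Big(\min_j\|\xi-z_j\|^2\Big)-\mathbb E\,\ell(\|\xi\|^2).$$
Let $\omega_k=w_k/w_{\min}\in[1,\kappa]$. Comparing $\mathbf c$ with the true means gives
$$\sum_k\omega_k\mathcal E_k\le0. \tag{20}$$

Let $\xi'$ be the projection of $\xi$ onto a subspace of dimension $\min\{K,F\}$ that contains all the $z_j$. Put
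$$T=\|\xi'\|,\qquad D=\min_j\|\xi'-z_j\|^2,\qquad S=\|\xi\|^2-T^2.$$
Then $S$ is independent of $(T,D)$, and $\mathcal E_k=\mathbb E[\ell(S+D)-\ell(S+T^2)]$.

By (6) and (7), the second term of (3) is negligible at the true mean:
$$\kappa\,\mathbb E(\|\xi\|^2-R)_+\le\kappa\int_R^\infty\bar H(t)\,dt\le C\kappa\bar H(R)\le C\kappa^{-\delta}. \tag{21}$$
The first term of (3) is $1/\delta$-Lipschitz. Hence $\mathbb E[\ell(S+T^2)-\ell(S)]\le C$.

Let $y_k=d_k-\rho$ if $d_k>2\rho$, and let $y_k=0$ otherwise. The event $T\le\rho$ has probability $1-o(1)$ and implies $D\ge y_k^2$. So (19) gives
$$\mathcal E_k\ge(1-o(1))\Psi(y_k^2)-C. \tag{22}$$

We will show that
$$y_k^2<b_0:=(1-\delta)^2\Delta^2/4\qquad\text{for every }k. \tag{23}$$
Put $b_1=(1+2\delta)q(1-e^{-\kappa/(\pi F)})$. The choice $\delta=\epsilon/10$ ensures that $b_0\ge(1+\delta)b_1$.

Suppose that $b_1>R$. Then $\Psi(b_0)\ge\kappa\delta R$, while (20) and (22) give $\Psi(y_k^2)\le C\kappa$. Since $R\to\infty$, (23) follows.

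In Steps 3 and 4 we may therefore assume $b_1\le R$. This forces $\kappa\le CF$, so $F\to\infty$ and $q/F\to1$. Since $R+\delta F\le(1+2\delta)q$, we have $\Psi(b_1)\ge\kappa/\pi$. By convexity,
$$\Psi(b_0)\ge(1+\delta)\kappa/\pi. \tag{24}$$

*Step 3: the gain from extra centers.* Let $m_k$ be the number of centers within distance $2\rho$ of $u_k$. If $m_k=0$, then $\Psi(y_k^2)\ge\Psi'(0)\rho^2\to\infty$, and (22) becomes
$$\mathcal E_k\ge(1-o(1))\Psi(y_k^2). \tag{25}$$

Now let $m_k\ge1$. Let $A_j$ be the event that $z_j$ is nearest to $\xi$, let $p_j=\mathbb P(A_j)$, and put
$$t_j=\mathbb E\big[(2\langle\xi,z_j\rangle-\|z_j\|^2)\mathbf 1_{A_j}\big].$$
Completing the square and using Lemma 5 gives $t_j\le\frac2\pi\sigma_k^2(1-p_j)$. If $\|z_j\|>2\rho$, we use instead the Gaussian tail bound
$$t_j+p_j\le\mathbb E\big(2\langle\xi,z_j\rangle-\|z_j\|^2+1\big)_+=o(1),$$
which implies $t_j\le-\frac2\pi\sigma_k^2p_j+o(1)$. Since $\sum_jp_j=1$,
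$$\mathbb E(T^2-D)=\sum_jt_j\le\frac2\pi\sigma_k^2(m_k-1)+o(1). \tag{26}$$

Let $\ell_0$ be the first term of (3). It is concave, with $|\ell_0''|\le1/(\delta^2F)$. Also $D\le(T+2\rho)^2$, so $\mathbb ED^2=O(\log\kappa)=o(F)$. Expanding $\ell_0$ at $S$, and using independence and (21), gives
$$\mathcal E_k\ge-\mathbb E[\ell_0'(S)]\;\mathbb E(T^2-D)-o(1).$$
Since $S$ has the law of $\sigma_k^2\chi^2_{F-K}$,
$$0<\mathbb E\,\ell_0'(S)\le\min\Big\{\frac1\delta,\ \frac F{\sigma_k^2(F-K-2)}\Big\}.$$
Combining these bounds with (26) yields
$$\mathcal E_k\ge-\frac2\pi(m_k-1)-o(1). \tag{27}$$

Let $B=\sum_k(m_k-1)_+$. From (20), (25) and (27),
$$(1-o(1))\sum_k\Psi(y_k^2)\le\frac2\pi\kappa B+o(\kappa). \tag{28}$$

*Step 4: extra centers force merges.* The balls of radius $2\rho$ around the means are disjoint. For each $k$ with $m_k\ge1$, replace the $m_k$ centers near $u_k$ by the single site $u_k$. Keep all other centers as sites. There are $K-B$ sites, and each $u_k$ can be assigned to a site within distance $y_k+3\rho$.

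Suppose a site receives $n\ge2$ means. The sum of their squared distances to it is at least $\frac1n\sum_{k<l}\|u_k-u_l\|^2\ge(n-1)\Delta^2/2$. By the triangle inequality, the corresponding $y_k$ satisfy
$$\Big(\sum y_k^2\Big)^{1/2}\ge\sqrt{\tfrac{n-1}2}\,\Delta-3\rho\sqrt n\ge\sqrt{\tfrac{n-1}2}\,(\Delta-6\rho).$$
Thus $\sum y_k^2\ge2(n-1)b_0$ for large $\kappa$. Since $\Psi$ is convex, $\Psi(0)=0$ and $2(n-1)/n\ge1$,
$$\sum\Psi(y_k^2)\ge n\,\Psi\Big(\frac{2(n-1)}n\,b_0\Big)\ge2(n-1)\Psi(b_0).$$

The numbers $(n-1)_+$ sum to at least $B$ over all sites. By (24),
$$\sum_k\Psi(y_k^2)\ge(1+\delta)\frac2\pi\kappa B.$$
For large $\kappa$, this and (28) force $B=0$. Then (28) gives $\Psi(y_k^2)=o(\kappa)<\Psi(b_0)$, which proves (23).

*Step 5: from centers to labels.* By (23), $d_k\le y_k+2\rho\le(1-\delta/2)\Delta/2$ for large $\kappa$. So the centers can be labelled in such a way that $\|c_k-u_k\|\le(1-\delta/2)\Delta/2$ for all $k$.

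For $j\ne k$, we then have $\|c_j-u_k\|-\|c_k-u_k\|\ge\delta\Delta/2$. Hence $u_k$ lies on the side of $c_k$, at distance at least $\delta\Delta/4$ from the bisector of $c_j$ and $c_k$. A sample from component $k$ is misclassified with probability at most $Ke^{-\delta^2\Delta^2/32}<\epsilon$. Lemma 1 completes the proof. ∎

### E. Proofs of Theorems 3 and 4

Consider first $\ell(s)=s$ on the original data. Here $M(1,h)=h^2$ and $\Gamma(1)\ge\gamma(1)=2/\pi$. For $h^2=(1-\epsilon)\kappa/\pi$ and large $\kappa$, condition (17) holds with $v_0=v_1=1$. This proves failure.

For success, follow Section III-D with $\Psi(x)=x$. Now $\mathcal E_k=\mathbb E(D-T^2)$ exactly, so (22) and (25) hold, and (27) follows directly from (26) in every dimension. Inequality (24) holds because $b_0=(1-\delta)^2(1+\epsilon)\kappa/\pi$. Steps 4 and 5 apply unchanged.

By Lemma 1, the post-PCA problem reduces to the population problem for the projected mixture. This is a spherical GMM in dimension $K-1$ with the same weights, variances and distances between means. Conversely, every member of $\mathcal M(K-1,\kappa,\Delta)$ arises in this way, by embedding its means in $\mathbb R^F$.

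The arguments above establish failure and success for all population minimizers, so they apply with $F$ replaced by $K-1$. This proves the rest of Theorem 3. By (8), $\Delta_*^2(K-1,\kappa)=(8+o(1))\log\kappa$. Theorem 4 therefore follows from the proofs of Theorems 1 and 2 in dimension $K-1$, with $\epsilon/2$ in place of $\epsilon$. ∎

## IV. Extension to Non-Euclidean Losses

The $k$-medians method of Bradley, Mangasarian and Street [14], which is suggested in [1], uses the $\ell_1$ norm. No change of norm allows all components to be recovered below (2).

**Theorem 5.** *Let $\Lambda:\mathbb R^F\to[0,\infty)$ be continuous and even, with bounded convex sublevel sets, and with $\Lambda(z)=O(e^{\beta\|z\|^2})$ for some $\beta<1/2$. Let $\Delta^2=(1-\epsilon)\Delta_*^2$. There is a mixture in $\mathcal M(F,\kappa,\Delta)$ with the following property. For every minimizer of $\mathbb E\min_j\Lambda(X-c_j)$, assignment by least loss sends at least a fraction $1-\epsilon$ of each of two components to the same center.*

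*Proof.* Let $\theta$ be uniform on the unit sphere and independent of $g$. Put $\ell(s)=\mathbb E\,\Lambda(\sqrt s\,\theta)$. The function $\Lambda$ is nondecreasing along rays and tends to infinity, so $\ell$ is a loss. For any rotation-invariant random vector $Z$, we have $\mathbb E\Lambda(Z)=\mathbb E\,\ell(\|Z\|^2)$.

Anderson's inequality [15] states that $\mathbb P(g+z\in A)\le\mathbb P(g\in A)$ for every symmetric convex set $A$ and every $z$. It shows that the optimal one-center cost of $\mathcal N(0,vI)$ under $\Lambda$ is $Q(v)$.

The vector $\sqrt v\,(g-\eta\,\mathrm{sign}(\langle g,\theta\rangle)\,\theta)$ is rotation invariant. Hence the optimal gain $\Gamma_\Lambda(v)$ from a second center is at least $\gamma(v)$.

Take $h$, $J$ and $v_0$ from Proposition 1 for $\ell$. The vector $\sqrt{v_0}\,g+h\theta$ is also rotation invariant. So some unit vector $\theta_0$ satisfies
$$\mathbb E\,\Lambda(\sqrt{v_0}\,g\pm h\theta_0)\le Q(v_0)+M(v_0,h).$$
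As before, $2M(v_0,h)+2\Gamma_\Lambda(v_0)<\kappa\Gamma_\Lambda(v_1)$ for some $v_1\in J$.

Build the mixture of Proposition 2 in an orthonormal basis with $e_{K-1}=\theta_0$. Step 1 of that proof uses only these bounds, continuity, and the fact that the loss tends to infinity. It shows that exactly one center is attached to the last group. As $L\to\infty$, that center receives a fraction tending to $1$ of both components of the group. ∎

## V. Other Extensions

### A. Exactly Equal Variances

When $F\gg\kappa$, Theorem 1 needs only a small relative difference between the variances. This difference cannot be removed.

**Proposition 3.** *If $\Delta^2=36\log\kappa$ and $\kappa\ge\kappa_0(K,\epsilon)$, then $\ell(s)=e^{s/4}$ $\epsilon$-succeeds on every mixture in $\mathcal M(F,\kappa,\Delta)$ whose variances are all equal.*

*Proof.* Use the notation of Section III-D. The number $Z=\mathbb Ee^{\|\xi\|^2/4}$ is the same for all components, and $\min\mathcal D\le Z$. Reweighting the law of $\xi$ by $e^{\|\xi\|^2/4}/Z$ gives a centered spherical Gaussian with variance at most $2$. Under this law, $\mathbb ET^2\le2K$.

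We have $D-T^2\ge d_k^2/2-2T^2$. By Jensen's inequality under the reweighted law, component $k$ contributes at least $w_kZe^{d_k^2/8-K}$ to $\mathcal D$. Since $w_k\ge1/(K\kappa)$, every minimizer has $d_k^2\le8(K+\log(K\kappa))$. Thus $d_k\le0.95\,\Delta/2$ for large $\kappa$, and Step 5 of Section III-D applies. ∎

### B. Bounded Losses

Suppose $\ell$ is continuous, nondecreasing and nonconstant, but bounded. Proposition 1 and (18) still hold, because their proofs do not use unboundedness.

Consider the resulting mixture. Suppose that, for arbitrarily large $L$, some minimizer of $\mathcal D$ had a center at distance less than $\Delta/2$ from every mean. Then two centers would be attached to the last group and one to each other group. Fatou's lemma would give a limiting distortion of at least $\sum_iV_i(1)-\Gamma_{K-1}>V$, contradicting (18).

So below the threshold, bounded losses also fail to locate all the means. We do not claim the ME bound of Theorem 1 for them.

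## VI. Conclusion and Future Work

For a fixed number of components and large imbalance, (2) is the exact limit of center-based clustering of spherical GMMs. In high dimension $k$-means already attains it. The limit depends on the dimension, while the threshold of $k$-means does not. This is why PCA brings an exponential improvement only when the loss is changed as well.

Several questions remain.

1. How does the threshold change when $K$ grows with $\kappa$, or when $N$ is comparable to $F$?
2. What is the threshold for $K=2$? Our construction needs one heavy and two light components.
3. What is the corresponding limit for objectives built from pairwise distances, such as min-sum clustering and kernel $k$-means?

## Appendix

### A. Proof of Lemma 1

We treat both cases together, writing the data as $U_N^{\mathsf T}x_n\in\mathbb R^d$. For the original data, $d=F$ and $U_N=U=I$.

For the post-PCA data, $d=K-1$, and the columns of $U$ form an orthonormal basis of the span of the differences of the means. The covariance of $X$ is $\bar\sigma^2I$ plus a positive semidefinite matrix of rank $K-1$ with that range. The empirical principal subspace therefore converges to it almost surely. Clusterings do not depend on the choice of orthonormal basis, so we may assume $U_N\to U$.

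Let the centers range over the compact space $(\mathbb R^d\cup\{\infty\})^K$. For matrices $U'$ with orthonormal columns, the function
$$\lambda(x;U',\mathbf c)=\ell\Big(\min_j\|U'^{\mathsf T}x-c_j\|^2\Big)\in[0,\infty]$$
is continuous in $(U',\mathbf c)$. By Fatou's lemma, $\mathcal D(\mathbf c)=\mathbb E\lambda(X;U,\mathbf c)$ is lower semicontinuous. It therefore attains its minimum $\mathcal D^*$, which is finite.

A configuration with fewer than $K$ distinct finite centers is not optimal. Indeed, moving a redundant center to a distant point strictly lowers the loss near that point and raises it nowhere.

For a minimizer $\mathbf c^*$, the function $\lambda(x;U',\mathbf c^*)$ is bounded by the integrable function $\ell((\|x\|+\|c_1^*\|)^2)$. Apply the strong law to its supremum over shrinking neighborhoods of $U$, and use dominated convergence. This shows that, almost surely, the minimum average empirical loss has limit superior at most $\mathcal D^*$.

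If $\mathbf c$ is not a minimizer, monotone convergence gives a neighborhood of $(U,\mathbf c)$ over which the infimum of $\lambda$ has expectation greater than $\mathcal D^*$. By the strong law, this neighborhood eventually contains no pair consisting of $U_N$ and an empirical minimizer. Countably many such neighborhoods cover all non-minimizers. So, almost surely, every limit point of empirical minimizers minimizes $\mathcal D$.

Finally, take a subsequence of empirical minimizers converging to $\mathbf c$. Any compact set of points $x$ whose projections lie in the open Voronoi cell of $c_j$ is eventually assigned to center $j$. Cell boundaries have probability zero, and the empirical measures of the labelled samples converge weakly almost surely. Hence
$$\liminf|\mathscr C_k\cap\mathscr C_j'|/N\ge p_{kj}(\mathbf c).$$
The entries of both matrices sum to $1$, so convergence follows. ∎

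### B. Proof of Lemma 2

Since $\Gamma(v)\ge\gamma(v)>0$, the two centers are distinct. Rescale so that $v=1$. Choose coordinates in which $c_j=(a_j,b)$, with $a_1<a_2$ and $b\in\mathbb R^{F-1}$.

Suppose that $|a_1|\ne|a_2|$, and define $\bar a>0$ by
$$2e^{-\bar a^2/2}=e^{-a_1^2/2}+e^{-a_2^2/2}.$$
We claim that, for every $x>0$,
$$\mathbb P\Big(\min_\pm|g_1\pm\bar a|>x\Big)<\mathbb P\Big(\min_j|g_1-a_j|>x\Big). \tag{29}$$

Parametrize $\alpha\ge0$ by $p=e^{-\alpha^2/2}$. Put $I(p)=\mathbb P(|g_1-\alpha|\le x)$ and $W(p)=\mathbb P(g_1>\alpha+x)$. Differentiation gives
$$I'(p)=2\varphi(x)\frac{\sinh(\alpha x)}\alpha,\qquad W'(p)=\varphi(x)\frac{e^{-\alpha x}}\alpha .$$
Since $\alpha$ decreases with $p$, the function $I$ is strictly concave and $W$ is strictly convex on $(0,1]$. Let $p_j=e^{-a_j^2/2}$ and $\bar p=(p_1+p_2)/2$.

If $x\le\bar a$, the left side of (29) is $1-2I(\bar p)<1-I(p_1)-I(p_2)$. This is at most the right side by the union bound.

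If $x>\bar a$, the left side is $2W(\bar p)<W(p_1)+W(p_2)$. This is at most $\mathbb P(g_1<a_1-x)+\mathbb P(g_1>a_2+x)$, and hence at most the right side. This proves (29).

Condition on $g_2,\dots,g_F$. The loss is then a continuous, nondecreasing, unbounded function of $\min_j|g_1-a_j|$. By (29), replacing the centers with $(\pm\bar a,b)$ strictly lowers its expectation. This contradicts optimality, so $|a_1|=|a_2|$. ∎

### C. Proof of Lemma 3

Let $G_1(y)=\mathbb P(g_1^2>y)-\mathbb P((|g_1|-\eta)^2>y)$, which vanishes for $y<0$. Then
$$G(t)=\mathbb E\,G_1(t-\chi^2_{F-1}).$$
Write $y=x^2$ with $x>0$. The density of $g_1^2$ is $f_1(y)=\varphi(x)/x$.

If $x\le\eta$, then
$$\mathbb P\big(\big||g_1|-\eta\big|\le x\big)=2e^{-\eta^2/2}\int_{-x}^x\varphi(z)\cosh(\eta z)\,dz\ge2e^{-1/\pi}\,\mathbb P(|g_1|\le x).$$
Since $2e^{-1/\pi}>1$, this gives $G_1(y)\ge c\,x\varphi(x)=c\,yf_1(y)$.

If $x>\eta$, then
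$$G_1(y)=2\int_0^\eta\varphi(x+z)\,dz\ge2\int_0^{\eta^2/x}\varphi(x+z)\,dz\ge2\eta^2e^{-3\eta^2/2}f_1(y).$$

Thus $G_1(y)\ge c\min\{1,y\}f_1(y)$ for all $y>0$. Convolving with the density of $\chi^2_{F-1}$ gives
$$G(t)\ge c\,f(t)\,\mathbb E\big[\min\{1,g_1^2\}\,\big|\,\|g\|^2=t\big]=c\,f(t)\,\mathbb E\min\{1,t\theta_1^2\},$$
where $\theta$ is uniform on the unit sphere. The variable $F\theta_1^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $1/12$. This proves (a).

The monotonicity of the ratios in (5) gives $H(t)\le(t/F)f(t)/f(F)$ for $t\le F$, and $\bar H(t)\le f(t)/f(F)$ for $t\ge F$. Together with (4) and (a), this proves (b).

Finally, $G_1\ge0$ and $\int G_1=1-\mathbb E(|g_1|-\eta)^2=2/\pi$. So $\frac\pi2G$ is the density of the sum of $\chi^2_{F-1}$ and an independent variable whose law does not depend on $F$. The law of large numbers proves (c). ∎
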